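# The worth of depth: how far smooth lists can outdo linear classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaul and Gordon introduced smooth lists of halfspaces, trained by the sequence of averages (SoA), and asked whether they provably improve on linear classifiers. We determine how large the improvement can be. Take inputs in the unit ball of $\mathbb R^n$ and lists of depth at most $T$ and total norm at most $\beta$, where $\beta\ge1$ and $d=\min(n,T)\ge2$. The largest factor by which a list's correlation can exceed that of every $[-1,1]$-valued function of one inner product is $\Theta(d\log(1+\beta/d))$. SoA itself attains this order, given exact averages and suitable step sizes. The upper bound rewrites each list as a signed ensemble of linear classifiers. On the Boolean cube, an approximate version needs no restriction on depth or norm, and shows that every list has exponentially small correlation with the inner product function. Finally, we give planar data which SoA fits almost perfectly in $T$ suitably sized steps from $\operatorname{poly}(T)$ examples, while every linear classifier has correlation at most $2/T$.

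## 1. Introduction

A deep classifier is useful when it predicts something that a shallow one cannot. Let $\mathcal D$ be a distribution over inputs $x\in\mathbb R^n$ and outputs $y\in\{-1,1\}$. We identify a randomized classifier with its mean output $f(x)\in[-1,1]$, and score it by its correlation

$$\chi(f)=\mathop{\mathbf E}_{(x,y)\sim\mathcal D}\big(y f(x)\big).$$

A *linear classifier* is any function $h(\langle\theta,x\rangle)$ with $h:\mathbb R\to[-1,1]$ Borel. Examples are sinusoids $\sin\langle\theta,x\rangle$ and halfspaces $\operatorname{sgn}(\langle\theta,x\rangle-b)$; our baseline halfspaces always allow an offset $b$. Let $\Lambda$ be the supremum of $\chi$ over all linear classifiers.

Kaul and Gordon (2017) proposed a simple way to add depth. A *smooth list* visits vectors $w_1,\dots,w_T$ in order. At layer $t$ it stops with probability $1-e^{-|\langle w_t,x\rangle|}$ and answers $\operatorname{sgn}\langle w_t,x\rangle$. If it never stops, it tosses a fair coin. Its mean output is

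$$f(x)=\sum_{t=1}^T p_t(x)\,\psi(\langle w_t,x\rangle),\qquad p_t(x)=e^{-\sum_{s<t}|\langle w_s,x\rangle|},\qquad \psi(a)=\operatorname{sgn}(a)(1-e^{-|a|}).\tag{1}$$

Its *depth* is $T$ and its *norm* is $\sum_t\|w_t\|$. Their training algorithm, SoA, takes positive step sizes $\beta_t$ and sets

$$v_t=\mathbf E\big(y\,p_t(x)\,x\big),\qquad w_t=\beta_t v_t/\|v_t\|.\tag{2}$$

The average is ordinarily taken over a sample. We call it *exact* when it is taken over $\mathcal D$. Their first open question asks for data that SoA provably fits but linear classifiers cannot efficiently fit. Three lines of earlier work bear on our answer.

*Decision lists* (Rivest, 1987) with halfspace tests compute every Boolean function, because a halfspace can isolate any vertex of the cube. Lower bounds for them therefore concern length (Chattopadhyay et al., 2019). The limits we find for smooth lists hold at every length.

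*Fourier expansions* turn nonlinear functions into combinations of linear classifiers (Barron, 1993; Rahimi and Recht, 2007). An *ensemble* will mean an integral of classifiers against a finite signed measure, and its *weight* is the total variation of that measure. If $f$ is uniformly within $\epsilon$ of an ensemble of weight $W$, then some member or its negation has correlation at least $(\chi(f)-\epsilon)/W$. This is the discriminator argument of Hajnal et al. (1993). The closest recent work is by Esfandiari and Hajiaghayi (2026). They use the weight of ensembles of complex exponentials as an exchange rate between correlations, and bound it for formulas and trees of halfspaces on the cube. Their bounds grow with the size of the composition. Likewise, multiplying expansions layer by layer bounds the weight of a smooth list in terms of $T$ and $\beta$. It does not allow $T$ to be replaced by $n$, nor show that any bound is tight.

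*Volume arguments* charge the cost of a long sequence of vectors to the growth of a determinant (Abbasi-Yadkori et al., 2011). The online Lewis weights of Woodruff and Yasuda (2023) extend this idea to sums of absolute values. We use a random determinant, obtained from the classical expression of $e^{-|a|}$ as a mixture of Gaussian functions (Andrews and Mallows, 1974).

### 1.1 Our contributions

Throughout, $c$ and $C$ are positive absolute constants which may change between uses. We have not optimized them. Write

$$d=\min(n,T),\qquad \Gamma=d\log(1+\beta/d).$$

*How much can depth gain?* Our main construction shows that the gain can be of order $\Gamma$, even against linear classifiers chosen with unlimited computation.

**Theorem 1** *Let $n,T\ge2$ and $\beta\ge1$. There are a distribution on the unit ball of $\mathbb R^n$, and at most $T$ step sizes with sum at most $\beta$, for which SoA with exact averages returns a list $f$ satisfying*

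$$\chi(f)\ge c\,\Gamma\Lambda\qquad\text{and}\qquad \chi(f)\ge c/\log^{10}(2d).$$

*If $\beta\ge d^2$, then also $\chi(f)\ge c$.*

*Could a better algorithm gain more?* Only by a constant factor, as long as it returns a list of the same depth and norm.

**Theorem 2** *On the unit ball of $\mathbb R^n$, every smooth list $f$ of depth at most $T$ and norm at most $\beta$ equals an ensemble of sinusoids of weight at most $3\Gamma$. Hence, for every distribution on the ball,*

$$\chi(f)\le3\,\Gamma\Lambda .$$

*For $0<\epsilon\le1/2$, the list is also within $\epsilon$, throughout the ball, of an ensemble of halfspaces of weight at most $C\Gamma\log(1/\epsilon)$.*

So the largest possible gain is linear in the norm up to $\beta\approx d$, and logarithmic in it afterwards. Depth beyond the dimension does not change its order.

*What if the norm is unrestricted?* The precision of the inputs then takes its place.

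**Theorem 3** *Let $R\ge2$, $0<\epsilon\le1/2$, and $X=\{x\in\mathbb Z^n:\|x\|\le R\}$. Every smooth list, of any depth and norm, is within $\epsilon$ on $X$ of an ensemble of sinusoids of weight at most*

$$W=Cn\log\big(R\log(4/\epsilon)\big),$$

*and of an ensemble of halfspaces of weight at most $CW\log(1/\epsilon)$. Conversely, if $n\ge2$, $R\ge Cn^6$ and $\epsilon\le c$, some list requires halfspace ensembles of weight at least $cn\log R$.*

**Corollary 4** *Let $f$ be a smooth list of any depth and norm on $\{-1,1\}^n$, possibly with a constant coordinate appended.*

*(a) If a Boolean function $g$ satisfies $g(x)f(x)\ge\gamma>0$ at every vertex, then $g$ is a majority vote of $\operatorname{poly}(n/\gamma)$ halfspaces.*

*(b) Let $n$ be even, $x$ uniform, and $y=\prod_{i\le n/2}\max(x_i,x_{n/2+i})$, the inner product modulo 2. Then $\chi(f)\le C\,2^{-n/4}\,n\log n$.*

*Can SoA fit such data well, from a sample?* Theorem 1 concerns a ratio of correlations and uses exact averages. A separate example gives a nearly perfect fit from polynomially many examples, which answers the open question.

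**Theorem 5** *For every $T\ge2$ there are a distribution on the unit disk with $\Lambda\le2/T$, and $T$ step sizes, with the following property. Given $m\ge CT^9\log T$ examples, SoA returns, with probability at least $0.99$, a list with $\chi(f)\ge1-T^{-4}$.*

We do not use the generalization or convergence theorems of Kaul and Gordon. The next three sections give the constructions, and the appendix contains the remaining proofs.

## 2. Data that hide from every projection

This section builds the example of theorem 1. For a finite signed measure $\mu$, write $\mu(g)=\int g\,d\mu$, write $\|\mu\|$ for its total variation, and write $\mu^\theta$ for its image under $x\mapsto\langle\theta,x\rangle$. A nonzero $\mu$ defines data: draw $x$ from $|\mu|/\|\mu\|$ and set $y=(d\mu/d|\mu|)(x)$. Then

$$\chi(f)=\mu(f)/\|\mu\|,\qquad \Lambda=\sup_\theta\|\mu^\theta\|/\|\mu\|.\tag{3}$$

We will make $\mu(f)$ of order $\Gamma$ while keeping every $\|\mu^\theta\|$ bounded.

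A product measure projects to a convolution. Suppose $\rho$ has total mass zero and support in $[-r,r]$, and $\sigma$ has a density of variation $V$. Then

$$\|\rho*\sigma\|\le rV\|\rho\|,\tag{4}$$

because translating $\sigma$ by $z$ changes it by at most $|z|V$ in norm.

Let $U_a$ be the uniform distribution on $[-a,a]$, and let $\delta_0$ be the unit mass at zero. Define

$$O_a(dz)=\operatorname{sgn}(z)\,U_a(dz),\qquad \alpha=U_{1/4}-U_{1/2}.$$

The measures $U_a$, $O_a$ and $\alpha$ have norm 1, and their densities have variations $1/a$, $2/a$ and $6$. The last two have total mass zero. Also $\alpha(e^{-b|z|})>0$ for every $b>0$, and $\alpha(e^{-|z|})>0.09$.

### 2.1 Two layers gain a logarithm

The basic component, called a *leaf*, is a planar measure $\alpha\otimes\eta$. Its second coordinate carries a signal at $L$ different scales. Its first coordinate decides whether the signal is reversed. A list with two layers profits from all the scales, but a projection can compare the two coordinates at only a few.

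**Lemma 6** *Leaf: let $L\ge144$ be an integer, $b=2^{L+1}$, and $s_j=2^j/b$. For some $\lambda\in(0,4)$, the measure $\eta=\sum_{j=1}^LO_{s_j}-\lambda O_{s_0}$ satisfies*

$$\eta(z)>0,\qquad\eta(ze^{-b|z|})=0,\qquad\eta(\psi(bz))\ge L/2.$$

*For every projection $\sigma$ of $\alpha\otimes\eta$, there is $h>0$ such that, for all $a>0$,*

$$\|\sigma\|\le C,\qquad\|\sigma*U_a\|\le C\sqrt{h/a},\qquad\|\sigma-\sigma*U_a\|\le C\sqrt{a/h}.\tag{5}$$

### 2.2 Gates multiply the gain

We now combine $P$ leaves so that a list profits from all of them, while a projection profits from essentially one. Each leaf is paired with a negated copy, distinguished by a *gate* coordinate. Reading the gate lets the list discard that copy. Noise in the other gates hides the distinction from projections.

A single row of $P$ gates would need weights polynomial in $P$, which is too costly when $\beta$ is close to $d$. We therefore use a tree, in which the costly gates are few. Set $L_0=L$, $P_0=1$, and

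$$m_r=\lfloor L_{r-1}/12\rfloor,\qquad L_r=L_{r-1}+m_r,\qquad M_r=2^{m_r},\qquad P_r=M_1\cdots M_r.$$

Let $k$ be least with $P_k\ge P$. Form an ordered tree with leaves at level 1 and root at level $k+1$, in which each node at level $r+1$ has $M_r$ children. Keep only the first $P$ leaves and their ancestors.

Every node except the root has one gate coordinate, and every leaf has two further coordinates. Order the coordinates depth first, with each node's gate before its other coordinates and its descendants.

**The list.** It reads each coordinate once: $w_t=\beta_te_t$. A gate at level $r$ has weight $M_r^{11}$. The two further coordinates of a leaf have weights $1$ and $b$.

**The measure.** Let $N_r$ be the mixture of $U_a$ in which $\log a$ is uniform and $a$ ranges over $[M_r^{-10},M_r^{-9}]$. Set $\mu=\sum_\ell\mu_\ell$, summing over leaves. The product measure $\mu_\ell$ has the following factors, where $u$ ranges over the non-root nodes on the path to $\ell$, including $\ell$, and $r$ is the level of $u$.

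| Coordinates | Factor |
|---|---|
| the two further coordinates of $\ell$ | $\alpha\otimes\eta$ |
| the gate of $u$ | $\delta_0-N_r$ |
| the gate of each earlier sibling of $u$ | $U_{M_r^{-13}}$ |
| the gate of each later sibling of $u$ | $U_{M_r^{-1}}$ |
| every other coordinate | $\delta_0$ |

**Lemma 7** *Size: $\sum_r1/M_r\le2^{-11}$ and $\sum_r r/m_r\le C$. There are at most $5P$ coordinates, and exactly two if $P=1$. The list has norm at most $4P2^L$. The measure is supported on the unit ball, and*

$$\|\mu\|\le4PL\,\big(1+(\log_2P)/L\big)^{10}.$$

The noise in earlier siblings is too small to stop the list. The noise in later siblings is read too late to matter.

**Lemma 8** *Fit: $\mu(f)\ge PL/25$.*

Now fix $\theta$. For a non-root node $u$, let $\rho_u$ be the projection of the factors which the table assigns to the gates of $u$ and its siblings.

**Lemma 9** *Masking: among siblings at level $r$, all but at most one satisfy $\|\rho_u\|\le2M_r^{-2}$.*

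The remaining sibling could still double the norm of a projection. A doubling at every level would lose a power of $\log d$. Spreading $N_r$ over many scales prevents this.

**Lemma 10** *No overshoot: let $\sigma$ satisfy (5). For any set $I$ of levels, and any nonzero dilates $N_r'$ of $N_r$, the convolution of $\sigma$ with all the measures $\delta_0-N_r'$, $r\in I$, has norm at most $C$.*

These two lemmas bound every projection. Give a node at level $r$ cost $2M_r^{-2}$ if it satisfies the bound of lemma 9, and cost 1 otherwise. In the second case, $\rho_u$ is some $\delta_0-N_r'$ convolved with a probability measure. So $\|\mu_\ell^\theta\|$ is at most $C$ times the product of the costs along the path to $\ell$. The costs of a group of siblings sum to at most $1+2/M_r$. Therefore

$$\|\mu^\theta\|\le C\prod_r(1+2/M_r)\le2C.\tag{6}$$

### 2.3 SoA finds the list

**Lemma 11** *Steering: there is a signed measure $\pi$ on the unit ball, with $\|\pi\|\le1$, such that SoA with exact averages and step sizes $\beta_t$ returns $f$ on the data defined by $\mu+\pi$.*

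The ratio $\chi(f)/\Lambda$ is now at least $cPL$. Theorem 1 follows by taking $P$ of order $\min(d,\beta)$ and $2^L$ of order $\beta/P$.

## 3. Smooth lists are light ensembles

For a standard normal $Z$, the Gaussian mixture formula is

$$e^{-|a|}=\mathbf E\,e^{-a^2/(2Z^2)}.\tag{7}$$

Given a list $w=(w_1,\dots,w_T)$, take independent standard normals $Z_t$ and define

$$\Sigma_t=\sum_{s\le t}\frac{w_sw_s^\top}{Z_s^2},\qquad \Sigma_{t,r}=\Sigma_{t-1}+r^2\frac{w_tw_t^\top}{Z_t^2},\qquad \Phi(w)=\mathbf E\log\det(I+\Sigma_T).$$

Since $\psi(a)=\int_0^1ae^{-r|a|}dr$, equations (1) and (7) give

$$f(x)=\sum_t\int_0^1\mathbf E\Big(\langle w_t,x\rangle\,e^{-x^\top\Sigma_{t,r}x/2}\Big)\,dr.\tag{8}$$

A term is cheap if earlier layers have already tested its direction.

**Lemma 12** *One Gaussian: for a vector $v$ and a positive semidefinite $\Sigma$, the function $\langle v,x\rangle e^{-x^\top\Sigma x/2}$ equals, on the unit ball, an ensemble of sinusoids of weight at most $\sqrt{2\,v^\top(I+\Sigma)^{-1}v}$.*

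The usual determinant argument bounds the sum of the squares of such costs. Here the heavy tail of $Z^{-2}$ makes the costs themselves telescope.

**Lemma 13** *Volume:*

$$\sum_t\int_0^1\mathbf E\sqrt{w_t^\top(I+\Sigma_{t,r})^{-1}w_t}\;dr=\frac{\Phi(w)}{\sqrt{2\pi}}.$$

*If the norm is at most $\beta$, then $\Phi(w)\le(2+\sqrt{2\pi})\,\Gamma$.*

Substituting these lemmas into (8), the list equals, on the unit ball, an ensemble of sinusoids of weight at most

$$\Phi(w)/\sqrt\pi\le3\Gamma.\tag{9}$$

Replacing each sinusoid by halfspaces would cost a factor proportional to its frequency. We avoid this because $f(\omega x)$ varies slowly with $\omega$, whatever the norm of $f$. Averaging over $\omega$ barely changes the list, but turns each sinusoid into a function of bounded variation.

**Lemma 14** *Dilation: suppose a smooth list equals an ensemble of sinusoids of weight $W$ on the ball of radius $2R$. For $0<\epsilon\le1/2$, on the ball of radius $R$ it is within $\epsilon$ of an ensemble of halfspaces of weight at most $CW\log(1/\epsilon)$.*

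For integer inputs, we first discard the parts of the list which act only on inputs that have very probably stopped.

**Lemma 15** *Pruning: let $X$ be a finite set spanning $\mathbb R^n$, and let $H>0$. For every list $f$ there are a list $f'$, with vectors $w_t'$, and a basis $b_1,\dots,b_n\in X$, such that $|f-f'|\le2e^{-H}$ on $X$ and $\sum_t|\langle w_t',b_i\rangle|\le H$ for every $i$.*

An integer basis has determinant at least 1 in absolute value. This bounds $\Phi$ for the pruned list and yields theorem 3.

## 4. A nearly perfect fit from a sample

The data of theorem 5 are pairs of parallel segments, which rotate as they shrink. Let $u_j$ be the unit vector at angle $\pi j/T$, and let $u_j^\perp$ be a perpendicular unit vector. Set $\gamma=T^{-2}$ and $\lambda=(\gamma^2/100)^2$. Draw a stage $j\in\{1,\dots,T\}$, a sign $y$, and $\xi\in[-1,1]$, uniformly and independently. The inputs and step sizes are

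$$x=y\,\lambda^j(\gamma u_j+\xi u_j^\perp),\qquad\beta_t=\lambda^{-t-1/2}.\tag{10}$$

A projection separates the two segments of a stage only if it is nearly perpendicular to them, so it can serve only one stage. SoA serves each in turn. The largest remaining stage dominates the average, and removing it hardly affects the smaller ones.

Separated scales also show that the norm cannot be ignored in generalization, contrary to Theorem 1 of Kaul and Gordon (2017). On the line, draw $j$ uniformly from $\{1,\dots,J\}$, draw $x$ uniformly from $[\lambda^j,2\lambda^j]$, and let $y$ be a fair coin. For $J\gg m^2$, the $m$ examples very probably have distinct scales. The list $w_j=\pm\lambda^{-j-1/2}$, with signs matching the labels, then has training correlation $1-O(\sqrt\lambda)$ and true correlation zero.

## 5. Conclusion

On the unit ball, for $d\ge2$ and $\beta\ge1$, smooth lists can outdo all linear classifiers by a factor of order $d\log(1+\beta/d)$, and by no more. Several questions remain.

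*Is the cube bound tight?* At constant accuracy, theorem 3 gives halfspace ensembles of weight $O(n\log n)$ on the cube. Our matching example needs polynomially many values per coordinate.

*Must the correlation decay when the norm is small?* For $\beta$ close to $d$, our extremal list is only guaranteed inverse polylogarithmic correlation. We do not know whether the full gain is compatible with constant correlation there.

*Is the full gain attainable with little data?* Theorem 1 relies on exact cancellations, and we have no polynomial sample bound for it. Theorem 5 has one, but uses very different scales and step sizes. Neither result settles what SoA does on natural data such as conjunctions.

## 6. Appendix

### 6.1 Proof of theorem 1

**Proof of leaf.** A change of variable gives

$$O_{s_j}(ze^{-b|z|})=b^{-1}2^{-j}\int_0^{2^j}ue^{-u}\,du.$$

The integral is at most 1, and for $j=0$ it equals $1-2/e>1/4$. So the $\lambda$ which makes $\eta(ze^{-b|z|})=0$ lies in $(0,4)$. Since $O_s(z)=s/2$ and $s_L>4s_0$, we have $\eta(z)>0$. Since $1-2^{-j}\le O_{s_j}(\psi(bz))\le1$, we have $\eta(\psi(bz))\ge L-5\ge L/2$.

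Consider the projection along $(\theta_1,\theta_2)$. It vanishes if either coefficient is zero, since both factors have total mass zero. Otherwise put $h=|\theta_1|$ and $z_j=|\theta_2|s_j/h$, and let $\sigma_j$ be the projection of $\alpha\otimes O_{s_j}$. Applying (4) in both orders,

$$\|\sigma_j\|\le\min(6z_j,1/z_j).$$

The $z_j$ double at each step, so $\sum_j\|\sigma_j\|$ and $\sum_j\sqrt{\|\sigma_j\|}$ are at most $C$. Applying (4) to the dilate of $\alpha$, together with either $U_a$ or $\delta_0-U_a$, gives

$$\|\sigma_j*U_a\|\le\min(\|\sigma_j\|,h/a),\qquad\|\sigma_j-\sigma_j*U_a\|\le\min(2\|\sigma_j\|,12a/h).$$

Bound each minimum by the geometric mean and sum over $j$. This proves (5). ∎

**Proof of size.** By induction, $L_r\ge144+12r$. So $m_r\ge11+r$ and $\sum_r1/M_r\le2^{-11}$. Also $m_r\ge(L_{r-1}-11)/12\ge L_{r-1}/13$. Thus $L_r\ge(14/13)^rL$, and $\sum_r r/m_r\le C$.

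Level $r\le k$ has $\lceil P/P_{r-1}\rceil\le2P/P_{r-1}$ nodes. Hence there are at most $3P$ gates, besides the $2P$ leaf coordinates. If $P=1$, then $k=0$ and there are no gates. Since $M_r^{12}\le2^{L_{r-1}}=2^LP_{r-1}$, the norm is at most

$$P(1+2^{L+1})+\sum_{r\le k}\frac{2P}{P_{r-1}}M_r^{11}\le3P2^L+2P2^L\sum_r\frac1{M_r}\le4P2^L.$$

On the support of $\mu_\ell$, the two leaf coordinates have magnitude at most $1/2$. At level $r$, at most $M_r$ gates are nonzero, each of magnitude at most $1/M_r$. So $\|x\|^2\le1/2+\sum_r1/M_r\le1$.

Finally, $\|\mu\|\le P2^k(L+4)\le2^{k+1}PL$. If $k\ge1$, its minimality gives

$$(14/13)^{k-1}L\le L_{k-1}<L+\log_2P.$$

The bound on $\|\mu\|$ follows because $(14/13)^{10}>2$. ∎

**Proof of fit.** Fix a leaf $\ell$, and let $s$ be the position of its last coordinate. The measure $\mu_\ell$ is even in every other coordinate. The $t$th term of (1) is odd in $x_t$, so only term $s$ contributes to $\mu_\ell(f)$. That term is a product of one-dimensional integrals.

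At level $r$, each earlier sibling contributes at least $1-M_r^{-2}$, and each later sibling contributes 1. The gate on the path contributes

$$1-N_r\big(e^{-M_r^{11}|z|}\big)\ge1-1/M_r,$$

since $U_a(e^{-B|z|})\le1/(Ba)$. Therefore

$$\mu_\ell(f)\ge\alpha(e^{-|z|})\,\eta(\psi(bz))\prod_r(1-1/M_r)^2\ge0.09\cdot\frac L2\cdot0.99\ge\frac L{25}.\qquad∎$$

**Proof of masking.** Let $u$ precede its sibling $v$, let $\theta_u,\theta_v$ be the coefficients of their gates, and write $M=M_r$. If a coefficient is zero, the corresponding $\rho$ is zero. Otherwise, $\rho_u$ has a convolution factor with total mass zero, norm at most 2, and support radius $|\theta_u|M^{-9}$. It also has the factor $U_{|\theta_v|/M}$, and its other factors are probability measures. By (4),

$$\|\rho_u\|\le2M^{-8}|\theta_u/\theta_v|.$$

Similarly, $\rho_v$ has the factor $U_{|\theta_u|M^{-13}}$, so

$$\|\rho_v\|\le2M^{4}|\theta_v/\theta_u|.$$

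The product is at most $4M^{-4}$. So the two norms cannot both exceed $2M^{-2}$. ∎

**Proof of no overshoot.** Let $\sigma^{(r)}$ be the convolution of $\sigma$ with the factors at levels up to $r$. Then $\sigma^{(r-1)}=\sigma*K$ with $\|K\|\le2^{r-1}$. By (5),

$$\|\sigma^{(r-1)}*(\delta_0-U_a)\|\le\begin{cases}C2^{-r}&\text{if }a\le16^{-r}h,\\ \|\sigma^{(r-1)}\|+C2^{-r}&\text{if }a\ge16^rh,\\ 2\|\sigma^{(r-1)}\|&\text{otherwise.}\end{cases}$$

In the mixture $N_r'$, the variable $\log_2a$ is uniform on an interval of length $m_r$. The third case therefore has probability at most $8r/m_r$, and

$$\|\sigma^{(r)}\|\le(1+8r/m_r)\|\sigma^{(r-1)}\|+C2^{-r}.$$

This also holds when $r\notin I$. Since $\sum_r r/m_r\le C$, the recursion is bounded by an absolute constant. ∎

**Proof of steering.** For each coordinate $s$, let $\zeta_s=O_{1/2}-\lambda_sO_{1/4}$, where $\lambda_s$ makes $\zeta_s(ze^{-\beta_s|z|})=0$. With $Y$ uniform on $[0,1/4]$,

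$$\lambda_s=\mathbf E(2Ye^{-2\beta_sY})/\mathbf E(Ye^{-\beta_sY})<2.$$

Hence $\zeta_s(z)=1/4-\lambda_s/8>0$. Let $\pi_s$ be the product of $\zeta_s$ on coordinate $s$, of $\alpha$ on coordinate $s-1$ if $s>1$, and of $\delta_0$ elsewhere.

With $p_t$ defined by our list, consider $\int p_t(x)\,x\,d\pi_s$. The measure is odd in $x_s$ and $p_t$ is even in $x_s$, so only component $s$ can be nonzero. That component is a product of one-dimensional integrals:

- If $t<s$, it contains the factor $\alpha(1)=0$.
- If $t>s$, it contains the factor $\zeta_s(ze^{-\beta_s|z|})=0$.
- If $t=s$, all its factors are positive.

The same three cases hold for $\mu_\ell$, with $s$ the last coordinate of $\ell$ and $\eta$ in place of $\zeta_s$. This uses lemma 6 and the gate factors computed in the proof of fit.

Let $\pi$ be a positive multiple of $\sum_s\pi_s$ with norm at most 1. For every $t$, the vector $\int p_t(x)\,x\,d(\mu+\pi)$ is a positive multiple of $e_t$. By induction, (2) returns $w_t=\beta_te_t$. ∎

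**Choice of parameters.** If $\beta<2^{146}$, then $\Gamma\le\beta$ is bounded. The single example $(e_1,1)$ and one step of size 1 prove the theorem. Otherwise set

$$P=\max\big(1,\min(\lfloor d/5\rfloor,\lfloor\beta/2^{146}\rfloor)\big),\qquad L=\lfloor\log_2(\beta/4P)\rfloor\ge144.$$

By lemma 7, the dimension and depth are at most $d$, and the norm is at most $\beta$. Pad the inputs with zeros to dimension $n$.

If $\beta\le d$, then $P\ge c\beta\ge c\Gamma$. If $\beta>d$, then $P\ge cd$ and $L\ge\max(144,\log_2(\beta/d)-3)$. In both cases $PL\ge c\Gamma$.

Use the data defined by $\mu+\pi$. Lemma 8 gives $(\mu+\pi)(f)\ge PL/50$, and (6) gives $\|(\mu+\pi)^\theta\|\le C$ for every $\theta$. By (3), $\chi(f)\ge c\Gamma\Lambda$. Lemma 7 also gives

$$\chi(f)\ge c\big(1+(\log_2P)/L\big)^{-10}\ge c/\log^{10}(2d).$$

If $\beta\ge d^2$, then $L\ge\max(144,\log_2d-3)$. So $(\log_2P)/L\le2$ and $\chi(f)\ge c$. ∎

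### 6.2 Proof of theorem 2

**Proof of one Gaussian.** Put $u=(I+\Sigma)^{-1}v$, so that $v=u+\Sigma u$. Let $G\sim N(0,\Sigma)$. Gaussian integration by parts gives

$$\langle\Sigma u,x\rangle e^{-x^\top\Sigma x/2}=\mathbf E\big(\langle u,G\rangle\sin\langle G,x\rangle\big),$$

an ensemble of weight at most $\sqrt{u^\top\Sigma u}$.

For the other part, use the Fourier series of the triangle wave:

$$s=\frac8{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi s}2\qquad(|s|\le1).$$

Its coefficients have absolute sum 1. So on the unit ball, $\langle u,x\rangle$ is an ensemble of weight at most $\|u\|$. Multiplying by the Gaussian function does not increase the weight, because

$$\sin\langle\theta,x\rangle\,e^{-x^\top\Sigma x/2}=\mathbf E\sin\langle\theta+G,x\rangle.$$

The total weight is at most

$$\|u\|+\sqrt{u^\top\Sigma u}\le\sqrt{2u^\top(I+\Sigma)u}=\sqrt{2v^\top(I+\Sigma)^{-1}v}.$$

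The ensemble depends measurably on $(v,\Sigma)$, so it can be integrated in (8). ∎

**Proof of volume.** Condition on $Z_1,\dots,Z_{t-1}$. Write $Z=Z_t$ and $q=\sqrt{w_t^\top(I+\Sigma_{t-1})^{-1}w_t}$. By the Sherman–Morrison formula and the substitution $a=rq$, the $t$th summand is

$$\int_0^1\mathbf E\frac{q}{\sqrt{1+r^2q^2/Z^2}}\,dr=\int_0^q\mathbf E\frac{|Z|}{\sqrt{Z^2+a^2}}\,da.$$

By the matrix determinant lemma, the expected increase of $\log\det(I+\Sigma_t)$ at step $t$ is

$$\mathbf E\log(1+q^2/Z^2)=\int_0^q\mathbf E\frac{2a}{Z^2+a^2}\,da.$$

For $a>0$, let $J(a)=\int_0^\infty e^{-as-s^2/2}ds$. The substitution $s=\sqrt{z^2+a^2}-a$ shows that

$$\mathbf E\frac{|Z|}{\sqrt{Z^2+a^2}}=\sqrt{2/\pi}\,J(a).$$

On the other hand,

$$\mathbf E\frac{2a}{Z^2+a^2}=2\,\mathbf E\int_0^\infty e^{-as}\cos(sZ)\,ds=2J(a).$$

The ratio is $1/\sqrt{2\pi}$ for every $a$. Taking expectations and summing over $t$ proves the identity.

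Each square root in the identity is at most $\|w_t\|$, so $\Phi(w)\le\sqrt{2\pi}\beta$. Apply this to $w/\lambda$, with $\lambda=1+\beta/d$. Since $\Sigma_T$ has rank at most $d$,

$$\Phi(w)\le2d\log\lambda+\Phi(w/\lambda)\le2\Gamma+\sqrt{2\pi}\,\beta/\lambda.$$

Finally $\beta/\lambda\le\Gamma$, because $s/(1+s)\le\log(1+s)$. ∎

**Proof of dilation.** Let $f(x)=\int\sin\langle\theta,x\rangle\,d\nu(\theta)$ on the ball of radius $2R$, with $\|\nu\|=W$. Fix $\|x\|\le R$. Put $a_t=\langle w_t,x\rangle$, $A_t=\sum_{s\le t}|a_s|$, and

$$F(\omega)=\sum_t\int_0^1\omega a_t\,e^{-\omega(A_{t-1}+r|a_t|)}\,dr.$$

This entire function equals $f(\omega x)$ for $\omega>0$. When $\operatorname{Re}\omega>0$,

$$|F(\omega)|\le|\omega|\int_0^\infty e^{-A\operatorname{Re}\omega}\,dA=\frac{|\omega|}{\operatorname{Re}\omega}.$$

Let $Q(\vartheta)=\cos^4\vartheta\;F(1+\tfrac12\sin\vartheta)$. On the strip $|\operatorname{Im}\vartheta|\le1$ we have $|\tfrac12\sin\vartheta|<0.78$, so $|Q|\le C$ there. Its $j$th Fourier coefficient is therefore at most $Ce^{-|j|}$ in magnitude. Let $D_K(\vartheta)=\sum_{|j|\le K}e^{ij\vartheta}$, with $K=\lceil C\log(1/\epsilon)\rceil$. Then $f(x)=Q(0)$ is within $\epsilon$ of

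$$\frac1{2\pi}\int_{-\pi}^\pi D_K(\vartheta)Q(\vartheta)\,d\vartheta=\int\phi(\langle\theta,x\rangle)\,d\nu(\theta),$$

where, after substituting $z=\sin\vartheta$,

$$\phi(s)=\int_{-1}^1\kappa(z)\sin\big((1+z/2)s\big)\,dz,\qquad\kappa(\sin\vartheta)=\frac{\cos^3\vartheta}{2\pi}\big(D_K(\vartheta)+D_K(\pi-\vartheta)\big)$$

for $|\vartheta|\le\pi/2$.

It remains to bound the variation of $\phi$. Let $g(z)=(1+z/2)\kappa(z)$, which vanishes at $\pm1$, and extend it by zero. Differentiating in $z$ removes at most two powers of $\cos\vartheta$. Since $\|D_K\|_2\le CK^{1/2}$ and $\|D_K'\|_2\le CK^{3/2}$, we obtain $\|g\|_2\le CK^{1/2}$ and $\|g'\|_2\le CK^{3/2}$.

With $\hat g(\xi)=\int g(z)e^{i\xi z}dz$, we have $\phi'(s)=\operatorname{Re}\big(e^{is}\hat g(s/2)\big)$. Split the integral of $|\hat g|$ at $|\xi|=K$, and apply Cauchy–Schwarz and Plancherel:

$$\int|\phi'|\le2\int|\hat g|\le C\big(K^{1/2}\|g\|_2+K^{-1/2}\|g'\|_2\big)\le CK.$$

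Since $\phi$ vanishes at infinity, $\phi(s)=\frac12\int\phi'(b)\operatorname{sgn}(s-b)\,db$. This gives an ensemble of halfspaces of weight at most $CKW$, which does not depend on $x$. ∎

**Completing the proof.** The claims about sinusoids follow from (9). Applying (9) to the list $2w$ represents $f$ on the ball of radius 2 with weight at most $3d\log(1+2\beta/d)\le6\Gamma$. Lemma 14 then gives the claim about halfspaces. ∎

### 6.3 Proof of theorem 3

**Proof of pruning.** Replacing a vector $w_t$ by the consecutive vectors $rw_t$ and $(1-r)w_t$, with $0<r<1$, leaves (1) unchanged, as Kaul and Gordon observed. Write $A_t(x)=\sum_{s\le t}|\langle w_s,x\rangle|$. After finitely many splits, no $x\in X$ has $A_{t-1}(x)<H<A_t(x)$ for any $t$.

Call $x\in X$ *live at $t$* if $A_t(x)\le H$, and let $S_t$ be the span of the points live at $t$. These spaces decrease with $t$. Working backwards from the last layer, extend an independent set to a basis of each $S_t$ using points live at $t$. Then extend it to a basis $b_1,\dots,b_n\in X$ of $\mathbb R^n$. The basis vectors live at $t$ span $S_t$.

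Define $w_t'$ by $\langle w_t',b_i\rangle=\langle w_t,b_i\rangle$ if $b_i$ is live at $t$, and $\langle w_t',b_i\rangle=0$ otherwise. Then $\sum_t|\langle w_t',b_i\rangle|\le H$.

The two lists act identically on $x$ while it is live. If $t$ is the first time it is not live, then $A_{t-1}(x)=H$. The remaining layers of each list therefore contribute at most $e^{-H}$ in magnitude. ∎

**Upper bound.** Prune with $H=\log(4/\epsilon)$, which costs error $\epsilon/2$. Let $\Sigma$ be the final random matrix of the list $w'$, and let $B$ have columns $b_i$. Since $|\det B|\ge1$, Hadamard's inequality gives

$$\det(I+4R^2\Sigma)\le\det\big(B^\top(I+4R^2\Sigma)B\big)\le\prod_iR^2(1+4b_i^\top\Sigma b_i).$$

By (7), $b_i^\top\Sigma b_i$ has the same Laplace transform, and hence the same law, as $\big(\sum_t|\langle w_t',b_i\rangle|\big)^2/Z^2$. Using the one-dimensional case of lemma 13,

$$\Phi(2Rw')\le2n\log R+n\,\mathbf E\log(1+4H^2/Z^2)\le2n\log R+5n\log(1+2H).$$

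By (8) and lemmas 12 and 13, on the ball of radius $2R$ the list $f'$ is an ensemble of sinusoids of weight at most $\Phi(2Rw')/\sqrt\pi\le Cn\log(RH)$. Lemma 14, with accuracy $\epsilon/2$, gives the ensemble of halfspaces.

**Lower bound.** Apply theorem 1 with $T=n$ and $\beta=\sqrt R\ge n^2$. It gives $\chi(f)\ge c_0$ and $\Lambda\le C/(n\log R)$, for an absolute constant $c_0>0$.

Add independent noise, uniform on $[-a,a]^n$, where $a=c_0/(8\beta\sqrt n)$. This does not increase $\Lambda$. Then round each coordinate to the nearest multiple of $2/R$.

The derivative of (1) with respect to any one inner product is at most 2 in magnitude, so $f$ is $2\beta$-Lipschitz. Its correlation falls by at most $2\beta\sqrt n\,(a+1/R)\le c_0/2$.

Rounding changes $\langle\theta,x\rangle$ by at most $\|\theta\|_1/R$. For $\theta\neq0$, this projection has density at most $1/(2a\|\theta\|_\infty)$ before rounding. So rounding changes any given halfspace with probability at most

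$$\frac n{aR}\le\frac{Cn^{3/2}}{\sqrt R}\le\frac C{n\log R}.$$

The rounded inputs have norm at most 2. Multiplying them by $R/2$ places them in $X$, and we rescale the list accordingly. The list has correlation at least $c_0/2$, and every halfspace has correlation at most $C/(n\log R)$ in magnitude. An ensemble within $c_0/4$ of the list thus has weight at least $cn\log R$. ∎

### 6.4 Proof of corollary 4

Apply theorem 3 in dimension $n+1$ with $R=2\sqrt n$.

For (a), take $\epsilon=\gamma/2$. The resulting ensemble of halfspaces has weight $W'=\operatorname{poly}(n/\gamma)$. Normalizing it gives a random signed halfspace whose expected product with $g(x)$ is at least $\gamma/(2W')$ at every vertex. By Hoeffding's inequality and a union bound, some $O(nW'^2/\gamma^2)$ draws have majority equal to $g$.

For (b), the expectation $\mathbf E(ye^{i\langle\theta,x\rangle})$ factors over the $n/2$ pairs of coordinates. Each factor has the form $\frac14u^\top Au'$. Here $u,u'\in\mathbb C^2$ have norm $\sqrt2$, and $A$ is a $2\times2$ Hadamard matrix, of operator norm $\sqrt2$. So every sinusoid, with any offset, has correlation at most $2^{-n/4}$ in magnitude. Now use the ensemble of sinusoids with $\epsilon=2^{-n}$. ∎

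### 6.5 Proof of theorem 5

**Linear classifiers fail.** The labels are balanced, so we may assume $\theta$ is a unit vector. Let $\varphi_j$ be its angle with $u_j$. Given stage $j$, the projection is

$$\lambda^j(y\gamma\cos\varphi_j+y\xi\sin\varphi_j),$$

and $y\xi$ is uniform on $[-1,1]$, independently of $y$. The two conditional laws are translates of one uniform law. So any linear classifier has conditional correlation at most $\min(1,\gamma/|\sin\varphi_j|)$. All but at most one stage have $|\sin\varphi_j|\ge\sin(\pi/2T)\ge1/T$. Hence $\Lambda\le(1+\gamma T^2)/T=2/T$.

**SoA succeeds.** By the Chernoff and Hoeffding bounds, with probability at least $0.99$, every stage $j$ has $m_j\ge m/(2T)$ examples, and their mean value of $\xi$ is at most $\gamma^2/10$ in magnitude. Assume this event.

Whatever directions SoA chooses, every input of stage $j$ satisfies

$$\sum_{s<j}|\langle w_s,x\rangle|\le\sqrt2\,\lambda^j\sum_{s<j}\lambda^{-s-1/2}\le2\sqrt\lambda.\tag{11}$$

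We show by induction that

$$y\langle w_t,x\rangle\ge40T^2\quad\text{on the whole support of stage }t.\tag{12}$$

Note that $e^{-40T^2}\le\lambda^{T+1}$. Consider the terms $p_t(x)\,yx$ at step $t$. An example from a later stage contributes a vector of norm at most $\sqrt2\lambda^{t+1}$. So does an example from an earlier stage, by the induction hypothesis. By (11), examples of stage $t$ have $p_t(x)\ge1-2\sqrt\lambda$. The sum over the sample is therefore $m_t\lambda^t(\gamma u_t+z)$, where

$$\|z\|\le\frac{\gamma^2}{10}+2\sqrt{2\lambda}+2\sqrt2\,T\lambda\le\frac{\gamma^2}5.$$

Its unit direction is within $2\gamma/5$ of $u_t$. On stage $t$, it follows that

$$y\langle w_t,x\rangle\ge\lambda^{-1/2}\Big(\gamma-\frac{2\sqrt2\,\gamma}5\Big)\ge\frac{40}\gamma=40T^2,$$

which proves (12).

By (11) and (12), a fresh input of stage $t$ reaches layer $t$, stops there, and receives the correct label with probability at least $1-2\sqrt\lambda-e^{-40T^2}$. Hence $\chi(f)\ge1-6\sqrt\lambda\ge1-T^{-4}$. ∎
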